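# THE NUMBER OF AVERAGING STEPS IN PICARD–MANN ITERATIONS FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Picard steps can reduce the number of averaging steps in a fixed-point iteration. Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a Banach space. We consider all schemes assembled from evaluations of $T$ and two-point convex combinations, and ask for a residual of at most $\varepsilon$ times the initial distance to the fixed-point set. A scheme with prescribed coefficients achieves this in every Banach space with $O(\varepsilon^{-1/2})$ averaging steps and $O(\varepsilon^{-1})$ evaluations. Both orders are optimal in the worst case among these schemes. Thus the optimal residual after $n$ averaging steps has order $n^{-2}$, compared with $n^{-1}$ for Halpern iteration. In a $q$-uniformly convex space, $O(\log^{q+6}(1/\varepsilon))$ averaging steps suffice, still with $O(\varepsilon^{-1})$ evaluations. In a Hilbert space, at the price of more evaluations, the iteration $x_j=\frac12(x_{j-1}+T^{k_j}x_{j-1})$ with depths depending only on $\varepsilon$ needs $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ steps, while every scheme needs at least $\log_2(1/\varepsilon)$ averaging steps in the worst case.

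2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* nonexpansive mapping; Picard–Mann iteration; Halpern iteration; asymptotic regularity; periodic point.

## 1. Introduction

Many iterations for a nonexpansive mapping $T$ insert Picard steps $x\mapsto Tx$ between convex combinations, in the hope of lowering the iteration count. The general Picard–Mann method of Shukla, Pant and Sinkala [19] unifies several of them. Shukla [18] added an anchor and proved strong convergence in Hilbert spaces. He also pointed out two difficulties. An iteration for $T^k$ may approach a periodic point that is not fixed, and a smaller iteration count need not mean fewer evaluations of $T$. No rate is asserted in [18].

The cost in evaluations is understood up to constants. Halpern iteration [9] has residual $O(1/N)$ after $N$ evaluations in every normed space [16]. In Hilbert spaces, the sharp bound of Lieder [13] is optimal among deterministic methods [14], and derivative information does not improve it [10]. For constants and lower bounds in normed spaces, see [6, 12]. These results leave open the question behind the multi-step constructions: how few convex combinations are needed if Picard steps may be inserted at will? We are not aware of an earlier bound, uniform over nonexpansive mappings, of order better than $1/n$ after $n$ two-point combinations.

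We show that a large reduction is possible and that its size depends on the geometry of the space. The table gives the cost of reaching $\|x-Tx\|\le\varepsilon\operatorname{dist}(x_0,\operatorname{Fix}(T))$, assuming $\operatorname{Fix}(T)\ne\varnothing$.

| Space | Averaging steps | Evaluations | Theorem |
|---|---|---|---|
| any Banach space | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1})$ | 5.2 |
| $q$-uniformly convex | $O(\log^{q+6}(1/\varepsilon))$ | $O(\varepsilon^{-1})$ | 6.2 |
| Hilbert | $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ | $\varepsilon^{-O(\log\log(1/\varepsilon))}$ | 7.3 |

All coefficients and depths are independent of $T$. For schemes built from evaluations and convex combinations, Theorems 5.3 and 7.4 show that the first row is optimal in both columns, and that the averaging count in the last row is optimal up to the factor $(\log\log(1/\varepsilon))^2$. The first two rows keep the optimal order of evaluations, so their savings in averaging steps are not paid for by extra evaluations beyond a constant factor.

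There are three ingredients. First, we run anchored iterations for averages of powers of $T$, passing from long powers to short ones. The choice of powers controls the periodic-point obstruction quantitatively. Second, a counting argument on a transport metric gives the lower bound $n^{-2}$. Third, in Hilbert spaces we turn periodic points to advantage: an approximate point of period $h=2^m$ yields a much better approximate fixed point after only $m$ averages, and this can be used recursively.

Sections 2 and 3 contain preliminaries and background. Section 4 introduces the multiscale method, and Sections 5–7 prove the main theorems. Section 8 relates them to the anchored general Picard–Mann method, and Section 9 concludes.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, the mapping $T:C\to C$ is nonexpansive, and $F=\operatorname{Fix}(T)\neq\varnothing$. For the initial point $x_0\in C$, put $R=\operatorname{dist}(x_0,F)$. The *residual* of $x$ is $\|x-Tx\|$. Write $\psi_y(t)=\|y-T^ty\|$ for $t\in\mathbb N_0$. Nonexpansiveness gives

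$$
\begin{gathered}
\psi_y(s+t)\le\psi_y(s)+\psi_y(t),\qquad \|T^sy-T^ty\|\le\psi_y(|s-t|),\\
\|x-Tx\|\le2\|x-v\|+\|v-Tv\|.
\end{gathered}\tag{2.1}
$$

**Definition 2.1.** A *Picard–Mann scheme* is a finite list of instructions producing points $x_1,\dots,x_r$ from $x_0$. Each instruction is one of the following:

- an *evaluation* $x_i=Tx_j$, with $j<i$;
- an *averaging step* $x_i=(1-\beta)x_j+\beta x_l$, with $j,l<i$ and $\beta\in[0,1]$.

The output is $x_r$. The indices and coefficients are fixed in advance.

A convex combination of $d$ points costs $d-1$ averaging steps. For every scheme, the map $x_0\mapsto x_r$ is nonexpansive and fixes each point of $F$.

### 2.1. Preliminary lemmas

The first lemma is a discrete form of a standard comparison between resolvents and nonlinear semigroups.

**Lemma 2.2.** *Let $y\in C$, $\lambda>0$, $t\in\mathbb N$, and $\omega=\max_{i\le t}\psi_y(i)$. The solution $v\in C$ of $v=(y+\lambda Tv)/(1+\lambda)$ satisfies*

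$$\lambda\|v-Tv\|=\|v-y\|\le(2+\lambda/t)\,\omega .$$

*Proof.* The contraction principle gives $v$, and the equality is immediate. Put $\theta=\lambda/(1+\lambda)$ and $\varphi_i=\|v-T^iy\|$. Then $\varphi_i\le(1-\theta)\omega+\theta\varphi_{i-1}$ for $1\le i\le t$. Therefore

$$\varphi_0\le\omega+\varphi_t\le\omega+(1-\theta^t)\omega+\theta^t\varphi_0 .$$

Bernoulli's inequality gives $(1-\theta^t)^{-1}\le1+\lambda/t$, and the estimate follows. □

A *power average* of degree $L$ is a mapping

$$W=\sum_{k=1}^La_kT^k,\qquad a_k\ge0,\quad \sum_ka_k=1,\quad a_L\ge\tfrac14 .$$

Its *mean* is $\mu=\sum_kka_k$, so $\max\{1,L/4\}\le\mu\le L$. A number $\kappa\ge1$ is a *transfer constant* for $W$ if

$$\max_{t\le L}\psi_y(t)\le\kappa\|y-Wy\|\qquad(y\in C).\tag{2.2}$$

**Lemma 2.3.** *Let $\rho\ge\|y-Wy\|$ and $A=\max_{t\le L}\psi_y(t)$. For all $t\in\mathbb N_0$,*

$$\psi_y(t)\le\rho+\sum_ka_k\psi_y(|t-k|),\qquad \psi_y(t)\le A+\rho t/\mu.\tag{2.3}$$

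*Proof.* The first inequality follows from $\psi_y(t)\le\rho+\|Wy-T^ty\|$ and (2.1). The second is clear for $t\le L$. For $t>L$, the first inequality and induction give $\psi_y(t)\le\rho+A+\rho(t-\mu)/\mu$. □

## 3. Background iterative methods

The Krasnosel'skiĭ–Mann iteration $x_{j+1}=\frac12(x_j+Tx_j)$ has residual $O(n^{-1/2})$ after $n$ steps in every normed space [5]. Halpern iteration $x_{j+1}=\alpha_ju+(1-\alpha_j)Tx_j$ improves this to $O(n^{-1})$ for suitable weights. Each uses one evaluation per averaging step. The anchored general Picard–Mann method of [18] is

$$y_j=\alpha_ju+(1-\alpha_j)x_j,\qquad x_{j+1}=T^k\big((1-\beta_j)y_j+\beta_jTy_j\big).\tag{3.1}$$

It uses $k+1$ evaluations and two averaging steps per iteration. With $u=x_0$, finitely many iterations of any of these methods form a Picard–Mann scheme.

Powers of $T$ have also been placed inside the average. Kirk [11] iterated convex combinations of powers, and Schu [17] used Mann steps with growing powers for asymptotically nonexpansive mappings. Restarted stages with a constant anchor weight are likewise known; see, for example, [4]. We use these devices. Our contribution is the choice of powers and scales, together with the resulting upper and lower bounds.

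## 4. The multiscale anchored iteration

Fix an integer $b\ge2$. For $i\ge0$, let $W_i$ be a power average of degree $L_i=b^i$, with mean $\mu_i$, with $d_i$ nonzero terms, and with transfer constant $\kappa_i$.

**Algorithm 4.1** (Multiscale anchored method)**.** Choose $m\in\mathbb N_0$. For $0\le i\le m$, define

$$\eta_i=\max\Big\{\frac1{m+1},\frac1{(1+\min\{i,m-i\})^2}\Big\},\qquad h_i=\frac{3\kappa_iL_i}{\eta_i^2}.$$

Put $h_{m+1}=h_m$ and

$$\nu_i=\frac{h_{i+1}}{\eta_i\mu_i},\qquad\alpha_i=\frac1{\nu_i+1},\qquad J_i=\big\lceil(\nu_i+1)\ln(1+\nu_i/\kappa_i)\big\rceil .$$

Set $u_{m+1}=x_0$. For $i=m,m-1,\dots,0$, compute

$$y_0=u_{i+1},\qquad y_{j+1}=\alpha_iu_{i+1}+(1-\alpha_i)W_iy_j\quad(0\le j<J_i),\qquad u_i=y_{J_i}.\tag{4.1}$$

The output is $u_0$.

One application of (4.1) takes $L_i$ evaluations and $d_i$ averaging steps.

**Proposition 4.2.** *Suppose $\kappa_i\le\kappa_{i+1}\le K\kappa_i$ for all $i$. Then Algorithm 4.1 satisfies*

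$$\|u_0-Tu_0\|=O\Big(\frac{R}{\kappa_mL_m}\Big).$$

*It uses $O(\kappa_mL_m)$ evaluations, and its number of averaging steps is*

$$O\Big(\sum_{i=0}^md_i\kappa_i\min\{m+1,(m-i+1)^2\}^4\Big).\tag{4.2}$$

*The implied constants depend only on $b$, $K$ and $\kappa_0$.*

*Proof.* Call $x\in C$ *$(h,s)$-regular* if some $v\in C$ satisfies

$$\|v-Tv\|\le s,\qquad\|x-v\|\le hs .$$

This property persists when $h$ or $s$ is increased. We show that each stage lowers $h$ while changing $s$ very little.

*Step 1: one stage.* Suppose that $x=u_{i+1}$ is $(h_{i+1},s)$-regular, with witness $v$. We claim that $u_i$ is $(h_i,e^{5\eta_i}s)$-regular. Omit the index $i$ from $W,\mu,\kappa,\eta,\nu,\alpha,J$.

Let $y^*$ be the fixed point of the contraction $y\mapsto\alpha x+(1-\alpha)Wy$. By (2.1), $\|v-Wv\|\le\mu s$. Hence

$$\|y^*-v\|\le\alpha h_{i+1}s+(1-\alpha)(\|y^*-v\|+\mu s),$$

so $\|y^*-v\|\le h_{i+1}s+\nu\mu s$. Put $s_1=(1+2\eta)s$. Since $h_{i+1}=\eta\nu\mu$ and $y^*-x=\nu(Wy^*-y^*)$, we obtain

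$$\|y^*-x\|\le\nu\mu s_1,\qquad\|y^*-Wy^*\|\le\mu s_1 .$$

By (2.2) and (2.3), $\psi_{y^*}(t)\le(\kappa\mu+t)s_1$ for every $t$.

Take $t=\lceil\kappa\mu/\eta\rceil\le2\kappa\mu/\eta$ and $\lambda=t/\eta$. Apply Lemma 2.2 at $y^*$, where $\omega\le(1+\eta)ts_1$. It gives $v'\in C$ with

$$\|v'-Tv'\|\le s_2:=(1+\eta)(1+2\eta)s_1\le e^{5\eta}s,\qquad\|v'-y^*\|\le\lambda s_2\le\frac{2\kappa\mu}{\eta^2}s_2 .$$

The choice of $J$ gives

$$\|y_J-y^*\|\le e^{-\alpha J}\nu\mu s_1\le\kappa\mu s_1 .$$

Thus $\|y_J-v'\|\le3\kappa\mu\eta^{-2}s_2\le h_is_2$, which proves the claim.

*Step 2: the residual.* For any $p\in F$, the point $x_0$ is $(h_{m+1},\|x_0-p\|/h_m)$-regular. Moreover, $\sum_i\eta_i\le1+\pi^2/3<5$ and $\eta_0=\eta_m=1$. Step 1 and (2.1) give

$$\|u_0-Tu_0\|\le(2h_0+1)e^{25}\frac{\|x_0-p\|}{h_m}=(6\kappa_0+1)e^{25}\frac{\|x_0-p\|}{3\kappa_mL_m}.$$

Take the infimum over $p$.

*Step 3: the cost.* Since $\eta_i\le4\eta_{i+1}$ for $i<m$, we have $h_{i+1}\le16bKh_i$ for $i\le m$. Consequently $\nu_i\le192bK\kappa_i\eta_i^{-3}$ and $J_i=O(\kappa_i\eta_i^{-4})$. Also,

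$$\eta_i^{-1}\le\min\{m+1,(m-i+1)^2\}.$$

Summing $d_iJ_i$ gives (4.2). The number of evaluations is

$$\sum_iL_iJ_i=O\Big(\kappa_m\sum_ib^i(m-i+1)^8\Big)=O(\kappa_mL_m).\qquad\square$$

## 5. The optimal rate in arbitrary Banach spaces

We first show that four powers give a transfer constant proportional to the degree. The first inequality in (2.3) involves the gap between two random walks, of which the trailing one always moves. This picture is familiar from Pollard's kangaroo method [15]. We estimate the gap chain through its Dirichlet form, using the classical fact that three-dimensional grids have bounded effective resistance.

**Lemma 5.1.** *Let $i\ge0$, $\ell=2^i$ and $L=\ell^3$. In every Banach space,*

$$W=\tfrac14\big(T+T^{\ell}+T^{\ell^2}+T^{\ell^3}\big)$$

*has transfer constant $2^{14}L$.*

*Proof.* The case $i=0$ is trivial, so let $i\ge1$. Fix $y$, and write $\psi=\psi_y$, $\rho=\|y-Wy\|$ and $A=\max_{t\le L}\psi(t)$. Let $\xi,\xi'$ be independent and uniform on $\{1,\ell,\ell^2,\ell^3\}$. For a function $f$ on $\{0,\dots,L\}$, put $Pf(t)=\mathbb Ef(|t-\xi'|)$.

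*Step 1: an invariant measure.* Define weights $\gamma(t)$, $0\le t\le L$, by

$$\sum_t\gamma(t)f(t)=\mathbb E\sum_{t=0}^{\xi-1}\big(f(t)+f(t+1)\big).$$

Then $\gamma(t)\ge\frac14$ for every $t$, and $\sum_t\gamma(t)=2\mu\le2L$.

Given $f$, define $\Phi$ on $\{-L,\dots,L\}$ by $\Phi(0)=0$ and $\Phi(t+1)-\Phi(t)=f(|t|)+f(|t+1|)$. The function $\Phi$ is odd, and $\xi-\xi'$ is symmetric. Therefore

$$\sum_t\gamma(t)Pf(t)=\mathbb E\big[\Phi(\xi-\xi')-\Phi(-\xi')\big]=\mathbb E\,\Phi(\xi')=\sum_t\gamma(t)f(t).$$

*Step 2: an energy bound.* By (2.3), $\psi-P\psi\le\rho$. Applying Step 1 to $\psi^2$, we get

$$\sum_t\gamma(t)\,\mathbb E\big(\psi(t)-\psi(|t-\xi'|)\big)^2=2\sum_t\gamma(t)\psi(t)\big(\psi(t)-P\psi(t)\big)\le4L\rho A .$$

Identify $\{0,\dots,L-1\}$ with the grid $\{0,\dots,\ell-1\}^3$ through digits in base $\ell$. Each grid edge has the form $\{t,t-k\}$ with $k\in\{1,\ell,\ell^2\}$, and it occurs on the left with weight at least $1/16$. Hence

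$$\mathcal E:=\sum_{\text{edges }\{t,t'\}}(\psi(t)-\psi(t'))^2\le64L\rho A .$$

*Step 3: from energy to oscillation.* On a grid cube $Q$ with $s\ge2$ vertices per side, the first nonzero eigenvalue of the graph Laplacian is $4\sin^2(\pi/(2s))\ge4/s^2$. If $\psi_Q$ is the mean over $Q$, it follows that $\sum_{t\in Q}(\psi(t)-\psi_Q)^2\le s^2\mathcal E/4$.

Let $\{t\}=Q_0\subset Q_1\subset\dots\subset Q_i$ be the dyadic cubes containing a vertex $t$. Then

$$|\psi_{Q_j}-\psi_{Q_{j+1}}|^2\le8^{-j}4^j\mathcal E=2^{-j}\mathcal E .$$

Summation gives $|\psi(t)-\psi_{Q_i}|\le\frac72\sqrt{\mathcal E}$. Since $\psi(0)=0$, we have $\psi(t)\le7\sqrt{\mathcal E}$ for $t<L$. Subadditivity gives $\psi(L)\le14\sqrt{\mathcal E}$. Thus $A^2\le196\cdot64\,L\rho A\le2^{14}L\rho A$. □

**Theorem 5.2** (Quadratic acceleration)**.** *For each $\varepsilon\in(0,\frac12]$ there is a Picard–Mann scheme with $O(\varepsilon^{-1/2})$ averaging steps and $O(\varepsilon^{-1})$ evaluations whose output $x$ satisfies*

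$$\|x-Tx\|\le\varepsilon R$$

*for all $X,C,T,x_0$ as in Section 2. The implied constants are absolute.*

*Proof.* Use Algorithm 4.1 with the averages of Lemma 5.1. Here $b=K=8$, $d_i\le4$ and $\kappa_i=2^{14}8^i$. Proposition 4.2 gives residual $O(64^{-m}R)$ and $O(64^m)$ evaluations. The number of averaging steps is $O(\sum_i8^i(m-i+1)^8)=O(8^m)$. Choose the least $m$ for which the residual bound is at most $\varepsilon R$. □

The matching lower bound uses the recursive transport metrics of Bravo and Cominetti [3] and Bravo, Champion and Cominetti [2], here constructed for all schemes at once. The new ingredient is the counting inequality (5.2).

**Theorem 5.3** (Optimality)**.** *There are a set $\Gamma$, a nonexpansive mapping $T:\ell_\infty(\Gamma)\to\ell_\infty(\Gamma)$ and a point $x_0$ with $0<R\le\frac12$ such that, for every $n$, the output $x$ of every Picard–Mann scheme with at most $n$ averaging steps satisfies*

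$$\|x-Tx\|\ge\frac1{(n+1)^2}\ge\frac{2R}{(n+1)^2}.$$

*The number of evaluations is unrestricted.*

*Proof.* *Step 1: the mapping.* Let $\mathcal A_0=\{o\}$. Given $\mathcal A_r$, let $\mathcal C_r$ be the set of finitely supported probability vectors on it, and put

$$\mathcal A_{r+1}=\{o\}\cup\{[y]:y\in\mathcal C_r\}.$$

The $[y]$ are formal symbols, different from $o$ and from each other. The sets $\mathcal A_r$ and $\mathcal C_r$ increase with $r$. Denote their unions by $\mathcal A$ and $\mathcal C$.

Define metrics $\mathsf d_r\le1$ on $\mathcal A_r$ recursively. Put $\mathsf d_{r+1}(o,[y])=1$, and let $\mathsf d_{r+1}([y],[y'])$ be the optimal transport cost between $y$ and $y'$ for $\mathsf d_r$. By induction, $\mathsf d_{r+1}$ is a metric extending $\mathsf d_r$. We obtain a metric $\mathsf d$ on $\mathcal A$.

Let $\Gamma$ be the set of $1$-Lipschitz functions $f:\mathcal A\to[0,1]$. Embed $\mathcal C$ affinely in $\ell_\infty(\Gamma)$ by $y\mapsto(\sum_ay(a)f(a))_{f\in\Gamma}$. By Kantorovich duality, $\|y-y'\|$ is the optimal transport cost for $\mathsf d$. Hence $Ty=\delta_{[y]}$ defines an isometry of $\mathcal C$ into itself.

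The vector $p$ with all coordinates $\frac12$ is at distance exactly $\frac12$ from every point of $\mathcal C$. Setting $Tp=p$ therefore keeps $T$ nonexpansive. Extend each coordinate of $T$ to a $1$-Lipschitz function on $\ell_\infty(\Gamma)$. This gives a nonexpansive self-mapping of $\ell_\infty(\Gamma)$.

Take $x_0=\delta_o$. Then $R\le\frac12$, and $R>0$ because $\|x_0-Tx_0\|=1$. Every scheme started at $x_0$ stays in $\mathcal C$.

*Step 2: counting averages.* For $y\in\mathcal C$, define a finitely supported sequence $b_y$ on $\mathbb N_0$ by

$$b_y(0)=\begin{cases}0,&y\in T(\mathcal C),\\1,&\text{otherwise},\end{cases}\qquad b_y(s+1)=\sum_{w\in\mathcal C}y([w])\,b_w(s).$$

Write $|b_y|=\sum_sb_y(s)$. We have $|b_{x_0}|=1$, and $b_{Ty}$ is $b_y$ shifted one place to the right. For $s\ge1$, the value $b_y(s)$ is affine in $y$. A convex combination $y$ of points $y_j$ therefore satisfies $|b_y|\le1+\max_j|b_{y_j}|$. Consequently, the output satisfies

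$$|b_x|\le n+1.\tag{5.1}$$

*Step 3: a bound on distances.* We claim that

$$1-\|y-y'\|\le\sum_sb_y(s)b_{y'}(s)\qquad(y,y'\in\mathcal C_r).\tag{5.2}$$

If neither point is in $T(\mathcal C)$, the term $s=0$ equals $1$ and the claim holds. This includes the case $r=0$.

Otherwise, suppose $y'=Tw'$ with $w'\in\mathcal C_{r-1}$. Since $y'$ is a point mass, the transport plan is unique. Induction on $r$ gives

$$1-\|y-y'\|=\sum_wy([w])\big(1-\|w-w'\|\big)\le\sum_sb_y(s+1)b_{y'}(s+1),$$

which proves (5.2).

*Step 4: summation over shifts.* Put $\rho=\|x-Tx\|$. We have $\psi_x(t)\le\min\{1,t\rho\}$. Apply (5.2) to $x$ and $T^{|t|}x$, and sum over $t\in\mathbb Z$:

$$\sum_{t\in\mathbb Z}(1-|t|\rho)_+\le|b_x|^2\le(n+1)^2 .$$

In particular, $\rho>0$. The trapezoidal rule overestimates the integral of a convex function, so the left side is at least $2\int_0^\infty(1-t\rho)_+\,dt=1/\rho$. □

**Remark 5.4.** One example defeats all schemes. Choosing coefficients and depths adaptively or randomly therefore does not help. Moreover, (5.1) depends only on the nesting depth of the averages. The same bound holds for $n$ nested levels of convex combinations of arbitrarily many points, including iterated Cesàro means.

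## 6. Polylogarithmic counts in uniformly convex spaces

Let $q\ge2$. The space $X$ is *$q$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$. Hilbert spaces have this property with $q=2$, and $L^p$, $1<p<\infty$, has it with $q=\max\{2,p\}$.

By Xu [20], such a space admits $c_X>0$ with

$$\|z+w\|^q\ge\|z\|^q+q\langle w,j\rangle+c_X\|w\|^q$$

whenever $qj$ is a subgradient of $\|\cdot\|^q$ at $z$. Averaging this inequality at a convex combination $\bar z=\sum_ka_kz_k$ gives

$$c_X\sum_ka_k\|z_k-\bar z\|^q\le\sum_ka_k\|z_k\|^q-\|\bar z\|^q.\tag{6.1}$$

**Lemma 6.1.** *Let $X$ be $q$-uniformly convex. There is $K_0\ge1$, depending only on $q$ and $c_X$, such that, for every $i\ge0$,*

$$W=\frac12T^{2^i}+\frac1{2(i+1)}\sum_{j=0}^iT^{2^j}$$

*has transfer constant $K_0(i+1)^q$.*

*Proof.* Here $L=2^i$ and $\mu\ge L/2$. Fix $y$, let $\rho$ be any positive number with $\rho\ge\|y-Wy\|$, and put $A=\max_{t\le L}\psi_y(t)$. It suffices to prove $A\le K_0(i+1)^q\rho$, and we may assume $A\ge\rho$.

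Take $t=\lambda=\lceil A\mu/\rho\rceil\le2A\mu/\rho$ in Lemma 2.2. By (2.3), $\omega\le2\rho t/\mu$. We obtain $v\in C$ with

$$r:=\|v-y\|\le12A,\qquad\|v-Tv\|\le6\rho/\mu\le12\rho/L .$$

Thus $\|T^ky-v\|\le r+12\rho$ for $k\le L$, whereas $\|Wy-v\|\ge(r-\rho)_+$. Apply (6.1) to $z_k=T^ky-v$:

$$c_X\sum_ka_k\|T^ky-Wy\|^q\le(r+12\rho)^q-(r-\rho)_+^q\le13q\rho(24A)^{q-1}.$$

Every positive integer up to $L$ is a sum of distinct numbers among $1,2,\dots,2^i$. Subadditivity, Jensen's inequality and $\rho\le A$ now give

$$
\begin{aligned}
A\le\sum_{j=0}^i\psi_y(2^j)&\le(i+1)\rho+2(i+1)\sum_ka_k\|T^ky-Wy\|\\
&\le K_1(i+1)\rho^{1/q}A^{1-1/q},
\end{aligned}
$$

where $K_1\ge1$ depends only on $q$ and $c_X$. Take $K_0=K_1^q$. □

**Theorem 6.2** (Polylogarithmic averaging with linear evaluation cost)**.** *Let $X$ be $q$-uniformly convex and $\varepsilon\in(0,\frac12]$. There is a Picard–Mann scheme with $O(\log^{q+6}(1/\varepsilon))$ averaging steps and $O(\varepsilon^{-1})$ evaluations whose output satisfies $\|x-Tx\|\le\varepsilon R$ for all $C,T,x_0$ as in Section 2. The scheme depends only on $\varepsilon,q,c_X$, and the implied constants only on $q,c_X$.*

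*Proof.* Use the averages of Lemma 6.1 in Proposition 4.2, with $b=2$, $K=2^q$, $d_i=i+1$ and $\kappa_i=K_0(i+1)^q$. Choose the least $m$ for which the residual bound is at most $\varepsilon R$. Then $\kappa_mL_m=O(\varepsilon^{-1})$ and $m=O(\log(1/\varepsilon))$. The quantity (4.2) is $O((m+1)^{q+6})$. □

The acceleration is compatible with the fixed-point selection obtained in [18].

**Corollary 6.3** (Strong convergence to the selected fixed point)**.** *Let $X$ be a Hilbert space, and let $G_j:C\to C$ be the map given by Theorem 6.2 with $\varepsilon=2^{-j}$. Let $u,x_1\in C$, and let $\alpha_j\in[0,1]$ satisfy $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$. Define*

$$x_{j+1}=G_j\big(\alpha_ju+(1-\alpha_j)x_j\big)\qquad(j\ge1).$$

*Then $x_j\to p:=P_Fu$ strongly, and*

$$\|x_{j+1}-Tx_{j+1}\|\le2^{-j}\max\{\|x_1-p\|,\|u-p\|\}.$$

*Computing $x_{j+1}$ takes $O(2^j)$ evaluations and $O(j^9)$ averaging steps in total.*

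*Proof.* Put $y_j=\alpha_ju+(1-\alpha_j)x_j$. Since $\|x_{j+1}-p\|\le\|y_j-p\|$, induction bounds $\|y_j-p\|$ by the displayed maximum. Theorem 6.2 gives the residual and cost estimates.

By demiclosedness of $I-T$ [8], all weak cluster points of $(x_j)$ lie in $F$. The same holds for $(y_j)$, because $y_j-x_j\to0$. The projection inequality gives $\limsup_j\langle u-p,y_j-p\rangle\le0$. Finally,

$$\|x_{j+1}-p\|^2\le(1-\alpha_j)\|x_j-p\|^2+2\alpha_j\langle u-p,y_j-p\rangle .$$

A nonnegative sequence satisfying $e_{j+1}\le(1-\alpha_j)e_j+\alpha_j\delta_j$, with $\sum_j\alpha_j=\infty$ and $\limsup_j\delta_j\le0$, tends to zero [21]. Hence $x_j\to p$. □

## 7. Nearly exponential rates in Hilbert spaces

Let $X=H$ be a Hilbert space. Replacing $T$ by $TP_C$ changes neither $F$ nor any scheme started in $C$. We may therefore assume $C=H$. Put

$$M_k=\tfrac12(I+T^k),\qquad D_h=M_1\circ M_2\circ M_4\circ\dots\circ M_{h/2}\quad(h=2^m),$$

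with $D_1=I$. For affine $T$, the map $D_h$ is the Cesàro mean of length $h$, by the classical factorization of $1+z+\dots+z^{h-1}$. We control the nonlinear error by a variance inequality of the kind introduced by Zarantonello [22] and used in Baillon's ergodic theorem [1].

Fix $v\in H$ and write $v_i=T^iv$. For a finitely supported probability vector $\lambda$ on $\mathbb N_0$, put

$$\bar v(\lambda)=\sum_i\lambda_iv_i,\qquad V(\lambda)=\sum_{i<l}\lambda_i\lambda_l\|v_i-v_l\|^2 .$$

Let $S$ be the right shift. Then $V(S^k\lambda)$ is nonincreasing in $k$. The identity $\sum_i\lambda_i\|y-v_i\|^2=\|y-\bar v(\lambda)\|^2+V(\lambda)$ and nonexpansiveness yield

$$\|T^ky-\bar v(S^k\lambda)\|^2\le\|y-\bar v(\lambda)\|^2+V(\lambda)-V(S^k\lambda).\tag{7.1}$$

Let $h=2^m$. For $0\le j\le m$, let $\lambda^j$ be uniform on the multiples of $h2^{-j}$ in $[0,h)$, and put

$$\Delta_j=V(\lambda^j)-V(S^{h2^{-j}}\lambda^j).$$

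For $j<m$ and $k=h2^{-j-1}$, we have $\lambda^{j+1}=\frac12(\lambda^j+S^k\lambda^j)$. Convexity of the squared norm and (7.1) give

$$\|M_ky-\bar v(\lambda^{j+1})\|^2\le\|y-\bar v(\lambda^j)\|^2+\tfrac12\Delta_j .$$

Starting from $v=\bar v(\lambda^0)$, we conclude that

$$\|D_hv-\bar v(\lambda^m)\|^2\le\tfrac12\sum_{j<m}\Delta_j.\tag{7.2}$$

**Lemma 7.1** (From periodic points to fixed points)**.** *Let the orbit of $v$ have diameter at most $B$, let $h=2^m$, and put $s=\|v-T^hv\|$. There is $z\in H$ with*

$$\|D_hv-z\|\le3\sqrt{Bs},\qquad\|z-Tz\|\le\frac{2\sqrt{Bs}}h .$$

*Proof.* Shifting $\lambda^j$ by $h2^{-j}$ only replaces $v_0$ by $v_h$. Therefore

$$\Delta_j=4^{-j}\sum_{l=1}^{2^j-1}\Big(\|v_0-v_{lh2^{-j}}\|^2-\|v_h-v_{lh2^{-j}}\|^2\Big)\le2Bs\,(2^{-j}-4^{-j}).$$

Put $c=\bar v(\lambda^m)$. Then (7.2) gives $\|D_hv-c\|\le\sqrt{Bs}$.

Let $z=(c+hTz)/(1+h)$ and $g=Tz-z$, so that $z-c=hg$. We have $\bar v(S\lambda^m)=c+(v_h-v_0)/h$ and $\Delta_m\le2Bs/h$. Hence (7.1), with $k=1$, gives

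$$\big\|(h+1)g-(v_h-v_0)/h\big\|^2\le h^2\|g\|^2+2Bs/h .$$

Expanding and putting $G=h\|g\|$, we obtain

$$G^2\le\frac{2(h+1)}{2h+1}Gs+\frac{2h}{2h+1}Bs\le\tfrac43Gs+Bs .$$

Since $s\le B$, this implies $G\le2\sqrt{Bs}$. Both assertions follow. □

For a word $w=(k_1,\dots,k_n)$ of positive integers, write

$$M_w=M_{k_n}\circ\dots\circ M_{k_1},\qquad|w|=n,\qquad\Lambda(w)=1+\sum_jk_j .$$

Say that $w$ has *type* $(\delta,\sigma)$ if, for every nonexpansive $T:H\to H$, every $p\in\operatorname{Fix}(T)$ and every $x\in H$, some $v\in H$ satisfies

$$\|M_wx-v\|\le\delta\|x-p\|,\qquad\|v-Tv\|\le\sigma\|x-p\| .$$

**Lemma 7.2.**

(i) *If $w=(k_1,\dots,k_n)$ has type $(\delta,\delta^2)$, where $\delta\le1$, and $h$ is a power of two, then*

$$w[h]:=(hk_1,\dots,hk_n,h/2,h/4,\dots,1)$$

*has type $(7\delta,4\delta/h)$. Also, $|w[h]|=|w|+\log_2h$ and $\Lambda(w[h])=h\Lambda(w)$.*

(ii) *If $w$ and $w'$ have types $(\delta,\sigma)$ and $(\delta',\sigma')$, then $w$ followed by $w'$ has type*

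$$\big(\delta\delta'+\Lambda(w')\sigma,\ \sigma+\delta\sigma'\big).$$

*Proof.* Put $r=\|x-p\|$.

(i) Let $y=M_{(hk_1,\dots,hk_n)}x$. Apply the hypothesis to $T^h$. It gives $v$ with $\|y-v\|\le\delta r$ and $\|v-T^hv\|\le\delta^2r$. Since $\|v-p\|\le2r$, the $T$-orbit of $v$ has diameter at most $4r$. Lemma 7.1 gives $z$ with $\|D_hv-z\|\le6\delta r$ and $\|z-Tz\|\le4\delta r/h$. As $D_h$ is nonexpansive, $\|D_hy-z\|\le7\delta r$. The two counts are immediate.

(ii) Let $y=M_wx$, and let $v$ be supplied by the type of $w$. The mapping $\widetilde T=T+(v-Tv)$ is nonexpansive, fixes $v$, and differs from $T$ by at most $\sigma r$ everywhere. Its $k$th power therefore differs from $T^k$ by at most $k\sigma r$. With the evident notation,

$$\|\widetilde M_{w'}y-M_{w'}y\|\le\Lambda(w')\sigma r .$$

The type of $w'$, applied to $\widetilde T$ and its fixed point $v$, gives $v'$ with $\|\widetilde M_{w'}y-v'\|\le\delta\delta'r$ and $\|v'-\widetilde Tv'\|\le\delta\sigma'r$. This $v'$ has the required properties. □

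**Theorem 7.3** (Nearly exponential acceleration)**.** *For each $\varepsilon\in(0,\frac1{16}]$ there are positive integers $k_1,\dots,k_n$, depending only on $\varepsilon$, with*

$$n=O\big(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2\big),\qquad\sum_jk_j\le\varepsilon^{-O(\log\log(1/\varepsilon))},$$

*such that, in every Hilbert space and for all $C,T,x_0$ as in Section 2, the iteration*

$$x_j=\tfrac12\big(x_{j-1}+T^{k_j}x_{j-1}\big)\qquad(1\le j\le n)$$

*satisfies $\|x_n-Tx_n\|\le\varepsilon R$. The implied constants are absolute.*

*Proof.* Put $\delta_j=2^{-6-2^j}$, so that $\delta_{j+1}=64\delta_j^2$. We construct words $w_j$ of type $(\delta_j,\delta_j^2)$ and powers of two $\ell_j\ge\Lambda(w_j)$.

*Step 1: the initial word.* The map $M_1$ does not increase the residual. It also satisfies

$$\|M_1x-p\|^2\le\|x-p\|^2-\tfrac14\|x-Tx\|^2 .$$

The residual of $M_1^lx$ is therefore at most $2\|x-p\|/\sqrt{l+1}$. Let $w_0$ consist of $2^{30}-1$ ones, and put $\ell_0=2^{30}$. Then $w_0$ has type $(0,2^{-14})$, and hence type $(\delta_0,\delta_0^2)$.

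*Step 2: the recursion.* Write $\delta=\delta_j$ and $\ell=\ell_j$. Let $w_{j+1}$ be $w_j[\ell\delta^{-3}]$ followed by $w_j[\delta^{-2}]$.

By Lemma 7.2(i), these two words have types $(7\delta,4\delta^4/\ell)$ and $(7\delta,4\delta^3)$, and the second has $\Lambda\le\ell\delta^{-2}$. By Lemma 7.2(ii), $w_{j+1}$ has type $(53\delta^2,32\delta^4)$. It therefore has type $(\delta_{j+1},\delta_{j+1}^2)$. Furthermore,

$$\Lambda(w_{j+1})\le\ell^2\delta^{-3}+\ell\delta^{-2}\le2\ell^2\delta^{-3}=:\ell_{j+1}.$$

*Step 3: the cost.* We have

$$\log_2\ell_{j+1}=2\log_2\ell_j+3\cdot2^j+19,\qquad|w_{j+1}|=2|w_j|+\log_2\ell_j+5(2^j+6).$$

Dividing by $2^{j+1}$ and summing gives $\log_2\ell_j=O((j+1)2^j)$ and then $|w_j|=O((j+1)^22^j)$.

By (2.1), the residual of $M_{w_j}x_0$ is at most $(2\delta_j+\delta_j^2)R\le2^{-2^j}R$. Choose the least $j$ with $2^j\ge\log_2(1/\varepsilon)$. □

Equivalently, a budget of $n\ge2$ averaging steps gives residual $O(e^{-cn/\log^2n}R)$, with an absolute $c>0$. The following lower bound uses a sparsity estimate in the spirit of the Donoho–Stark uncertainty principle [7].

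**Theorem 7.4** (Lower bound in Hilbert spaces)**.** *For each $M\in\mathbb N$ there are a Hilbert space, a linear isometry $T$ with $F=\{0\}$, and $x_0\ne0$ with the following property. If $P$ is a polynomial with $P(1)=1$ and at most $M$ nonzero coefficients, then $x=P(T)x_0$ satisfies*

$$\|x-Tx\|\ge\frac{\pi R}{2M}.$$

*Consequently, a Picard–Mann scheme with $n$ averaging steps and $N$ evaluations has worst-case residual at least*

$$\frac\pi2\max\Big\{2^{-n},\frac1{N+1}\Big\}R .$$

*Proof.* Regard the complex space $L^2([-\pi,\pi],d\theta/2\pi)$ as a real Hilbert space, and let $T$ be multiplication by $e^{i\theta}$. Put $\tau=\pi/(2M)$ and

$$x_0(\theta)=\frac{\mathbf 1_{\{|\theta|\ge\tau\}}}{|1-e^{i\theta}|}.$$

Then $R^2=\cot(\tau/2)/(2\pi)\le2M/\pi^2$.

Let $c$ be the coefficient vector of $P$. The Cauchy–Schwarz inequality gives $|P(e^{i\theta})|^2\le M\|c\|_2^2$. In particular, $\|c\|_2^2\ge1/M$. By Parseval's identity,

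$$\|x-Tx\|^2=\int_{|\theta|\ge\tau}|P(e^{i\theta})|^2\frac{d\theta}{2\pi}\ge\Big(1-\frac{M\tau}\pi\Big)\|c\|_2^2\ge\frac1{2M}.$$

This proves the first assertion.

For linear $T$, every point of a scheme has the form $P(T)x_0$ with $P(1)=1$. An averaging step at most doubles the largest number of terms. An evaluation preserves the number of terms and raises the degree by one. Thus we may take $M=\min\{2^n,N+1\}$. □

The bound of order $2^{-n}$ is attained if one Picard run may be chosen with knowledge of $T$ and $x_0$.

**Proposition 7.5.** *In a Hilbert space, the points $y_t=D_{2^n}T^tx_0$, each of which requires $n$ averaging steps, satisfy*

$$\limsup_{t\to\infty}\|y_t-Ty_t\|\le2\cdot2^{-n}R .$$

*Proof.* Apply (7.1) and (7.2) to the orbit of $v=T^tx_0$, with $h=2^n$. For each fixed $\lambda$, the quantity $V(\lambda)$ is nonnegative and nonincreasing in $t$. Hence every $\Delta_j$ tends to zero as $t\to\infty$. It follows that

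$$y_t-\bar v(\lambda^n)\to0,\qquad Ty_t-\bar v(S\lambda^n)\to0 .$$

Finally, $\|\bar v(S\lambda^n)-\bar v(\lambda^n)\|=\|T^{t+h}x_0-T^tx_0\|/h\le2R/h$. □

## 8. Relations with existing iterative methods

The position of the Picard steps matters. In (3.1) the long Picard run follows the Mann average, whereas in Theorem 7.3 it lies inside the average.

**Proposition 8.1.** *Consider $n\ge1$ iterations of (3.1) with $u=x_0$ and arbitrary controls in $[0,1]$. Its worst-case residual in Hilbert spaces is at least*

(i) *$\pi R/\big(2(n(k+1)+1)\big)$ if the depth $k$ is fixed;*

(ii) *$\pi R/\big(2n(n+1)\big)$ if the depth may vary arbitrarily from one iteration to the next.*

*Proof.* Part (i) follows from Theorem 7.4 with $N=n(k+1)$. For (ii), let $T$ be linear and expand the recurrence. Then $x_n=P(T)x_0$, where $P$ is a sum of $n$ polynomials, each a monomial times a polynomial of degree at most $n$. Apply Theorem 7.4 with $M=n(n+1)$. □

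**Example 8.2** (The nonlinear loss at an approximate periodic point)**.** In $\mathbb R^2$, let $0<s\le1$ and define

$$T(1,0)=(-1,0),\qquad T(-1,0)=(1-s,0),\qquad T(0,0)=\big(-s/2,\sqrt{s-s^2/4}\big).$$

The image of the origin is at distance $1$ from both other images, so this map is nonexpansive. Extend it by Kirszbraun's theorem and compose with the projection onto the closed unit disc. The resulting mapping has a fixed point.

For $v=(1,0)$, we have $\|v-T^2v\|=s$. For an affine mapping, $D_2v$ would then have residual $s/2$. Here $D_2v=(0,0)$ has residual $\sqrt s$. This square-root loss is the reason for working with words of type $(\delta,\delta^2)$ in Section 7.

## 9. Concluding remarks

For Picard–Mann schemes, the optimal worst-case residual after $n$ averaging steps has order $n^{-2}R$ over all Banach spaces. Uniform convexity of power type makes the number of averaging steps polylogarithmic in the accuracy. Both gains are obtained with $O(\varepsilon^{-1})$ evaluations. In Hilbert spaces, if the scheme may depend on $T$ and $x_0$, the optimal worst-case residual lies between $\frac\pi22^{-n}R$ and $2\cdot2^{-n}R$.

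These results concern orders of growth. The constants in Theorems 5.2, 6.2 and 7.3 are very large and have not been optimized, and the order of the evaluation count cannot be improved. The lower bounds use infinite-dimensional spaces and apply to the operations of Definition 2.1.

Two gaps remain. We have not determined whether prescribed depths can remove the factor $(\log\log(1/\varepsilon))^2$ in Theorem 7.3. We also do not know the least power of the logarithm that is compatible with $O(\varepsilon^{-1})$ evaluations in Theorem 6.2.
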